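\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newcommand{\R}{\mathbb R}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\dH}{d_{\mathrm H}}
\newcommand{\fh}{\widehat f}
\newcommand{\gh}{\widehat g}
\newcommand{\fp}{\widehat f_{\mathrm{post}}}
\newcommand{\Rn}{\mathcal R_n}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Gaussian Deconvolution and Posterior Reconstruction\\ through a Single Likelihood Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A density observed through Gaussian noise can be estimated by fitting a Gaussian mixture by penalized likelihood and then averaging the fitted posterior densities. Di Marzio, Fensore, Passamonti and Pulcini established convergence rates for both stages. We give a short, self-contained proof of their theorem. The likelihood ratio is bounded once, over all latent densities, by Markov's inequality. Posterior averaging is an EM step, so the same bound limits how far it can move the fit. No entropy calculation for the sieve, chaining inequality, or posterior empirical process is needed. Under the original hypotheses, the argument gives a nearly parametric rate for the observed density and for the distance between the two estimators.
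\end{abstract}

\section{Introduction}

Suppose that a variable with unknown density $f_0$ can be measured only with Gaussian error. The data are
\[
Y_i=X_i+\varepsilon_i,\qquad i=1,\ldots,n,
\]
where $X_i\sim f_0$ and $\varepsilon_i\sim N(0,\sigma_\varepsilon^2)$ are all independent and $\sigma_\varepsilon>0$ is known. \citet{dfpp} estimate $f_0$ in two stages. A direct estimator $\fh$ maximizes a penalized likelihood over a sieve of Gaussian mixtures. A reconstruction $\fp$ then averages the posterior densities of the $X_i$ under the prior $\fh$. Their main rate theorem, Theorem~5, concerns Gaussian-smoothed subgaussian laws. Up to logarithms, it gives the Hellinger rate $n^{-1/3}$ for the observed density and the rate $n^{-\vartheta/3}$ for both latent estimators, with an explicit $\vartheta\in(0,1)$. Their Theorem~4 is a companion result for another calibration.

Their proof treats the stages separately. For $\fh$, it bounds two moments of an approximating log-likelihood ratio, computes the bracketing entropy of the sieve, and applies the likelihood-ratio inequality of \citet{wongshen}, which rests on chaining. For $\fp$, it differentiates the posterior kernel in the mixture parameters, covers the sieve a second time, controls an $L^1$-valued empirical process by McDiarmid's inequality, and adds a stability bound for the population posterior map.

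We replace these steps by three inequalities. Let $\Lambda_n(f)$ be the log-likelihood ratio of a latent density $f$ against $f_0$, and let $g_f$ and $g_0$ be the corresponding observed densities. With high probability,
\begin{align}
\Lambda_n(f)+n\,\dH^2(g_f,g_0)&\le C(\log n)^2\quad\text{for every density }f,\label{eq:upper}\\
\Lambda_n(\fh)&\ge -Cnr_n^2,\label{eq:lower}\\
n\KL(\fp,\fh)&\le\Lambda_n(\fp)-\Lambda_n(\fh).\label{eq:em}
\end{align}
Under the hypotheses of their Theorem~5, $r_n$ is $n^{-1/2}$ up to logarithms. The point is that \eqref{eq:upper} is not restricted to the sieve. Taking $f=\fh$ gives $\dH^2(g_{\fh},g_0)\le Cr_n^2$, and taking $f=\fp$ gives $\KL(\fp,\fh)\le Cr_n^2$. Only Fourier inversion and a tail estimate remain. Both \eqref{eq:upper} and \eqref{eq:lower} come from one truncation of the exponential series, and \eqref{eq:em} is Jensen's inequality.

The ingredients have well-known sources. Our proof of \eqref{eq:upper} is a short form of the argument of \citet{zhang} for the nonparametric maximum-likelihood estimator (NPMLE), which combines a sup-norm net with Markov's inequality. Approximation by logarithmically many components through moment matching is due to \citet{gvdv}; \citet{dfpp} use it for Laplace error. We match the Taylor features of the Gaussian kernel \citep[see][]{cotter} instead of ordinary moments. These features are bounded on the whole line, so \eqref{eq:upper} requires no truncation of $f$. Inequality \eqref{eq:em} is the classical quantitative form of EM ascent \citep{cover,ct}, and appears for the present update in the proof of Proposition~1 of \citet{chae}. \citet{kimsen} treat a smoothed likelihood fit as an approximate NPMLE and obtain polynomial rates for prior and conditional densities. The Fourier step is the one used by \citet{dfpp}. Our contribution is the observation that the unrestricted bound \eqref{eq:upper} and the ascent inequality together make a separate analysis of the second stage unnecessary. Every ingredient is proved below.

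Theorem numbers and descriptions of proofs refer to the original version of \citet{dfpp}. The introduction of a revised version states a nearly parametric observed rate with logarithmic mixture order, $L^1$ and $L^2$ rates $n^{-\vartheta/2}$ up to logarithms for both estimators, and a negligible difference between them. Theorem~\ref{thm:main} gives these conclusions too, and we claim no priority for them. We have not seen the exact logarithmic factors or the proofs in that version.

Section~\ref{sec:setup} defines the estimators. Section~\ref{sec:theory} states the three likelihood inequalities, Section~\ref{sec:rates} gives the rates, and Section~\ref{sec:ext} comments on extensions. All proofs are in Appendix~\ref{app}.

\section{The direct estimator and its posterior reconstruction}
\label{sec:setup}

Let $\phi_s$ denote the $N(0,s^2)$ density. For a latent density $f$, put
\[
g_f=f*\phi_{\sigma_\varepsilon},\qquad g_0=g_{f_0},\qquad
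\Lambda_n(f)=\sum_{i=1}^n\log\frac{g_f(Y_i)}{g_0(Y_i)}.
\]
Fix $0<\underline\sigma\le\underline\tau\le\overline\tau\le\overline\sigma<\infty$, $c_0>0$ and $C_0\ge1$. Throughout, $f_0$ belongs to
\[
\mathcal C_G=\bigl\{\phi_\tau*Q_0:\ \tau\in[\underline\tau,\overline\tau],\ \
Q_0([-t,t]^c)\le C_0e^{-c_0t^2}\text{ for all }t\ge0\bigr\},
\]
where $Q_0$ is a probability measure. Given constants $u,C_M>0$ and an integer $K_n$, the sieve $\mathcal F_n^G$ consists of the mixture densities $f=\sum_{k=1}^K\pi_k\phi_{\sigma_k}(\cdot-\mu_k)$ with
\[
K\le K_n,\qquad \pi_k\ge n^{-u},\qquad |\mu_k|\le M_n=C_M\sqrt{\log n},\qquad
\underline\sigma\le\sigma_k\le\overline\sigma.
\]
Such a mixture has penalty $\pen_n(f)=\frac12(3K-1)L_3(n)\log n$, where $L_3$ is the third iterate of $x\mapsto\log(e\vee x)$. The direct estimator $\fh$ is any maximizer of $\sum_i\log g_f(Y_i)-\pen_n(f)$, or equivalently of $\Lambda_n-\pen_n$, over $\mathcal F_n^G$. We write $\gh=g_{\fh}$. The reconstruction is $\fp=\Rn(\fh)$, where
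\[
\Rn(f)(x)=\frac1n\sum_{i=1}^nq_f(x\mid Y_i),\qquad
q_f(x\mid y)=\frac{f(x)\phi_{\sigma_\varepsilon}(y-x)}{g_f(y)}.
\]
The rates are expressed through
\begin{equation}\label{eq:rn}
r_n^2=\frac{L_3(n)(\log n)^2}{n}+\frac{\log n}{n^{u}},\qquad
\vartheta=\frac{\underline\sigma^2}{\underline\sigma^2+\sigma_\varepsilon^2}.
\end{equation}

For densities $p,q$, let $\dH^2(p,q)=\int(\sqrt p-\sqrt q)^2$ and $\KL(p,q)=\int p\log(p/q)$. We use the elementary comparisons
\begin{equation}\label{eq:compare}
\begin{gathered}
\dH^2(p,q)\le\KL(p,q),\qquad \|p-q\|_1\le2\dH(p,q),\\
\|p-q\|_2^2\le4(\|p\|_\infty\vee\|q\|_\infty)\,\dH^2(p,q).
\end{gathered}
\end{equation}
All statements are for sufficiently large $n$. The threshold, and the constants $C$, which may change between lines, depend only on $\sigma_\varepsilon$ and the constants fixed above. In particular, they do not depend on $f_0$ or $K_n$.

\section{Likelihood theory}
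\label{sec:theory}

Dividing the data by $\sigma_\varepsilon$ preserves the form of the class, the sieve and the estimators. It leaves $\vartheta$, $\Lambda_n$, $\dH$, $\KL$ and $L^1$ distances unchanged, and multiplies $L^2$ distances by a constant. In this section and in the proofs we therefore take $\sigma_\varepsilon=1$. Set
\[
\eta=n^{-3},\qquad A=a\sqrt{\log n},\qquad I=[-A,A],\qquad m=\lceil(6+a^2)\log_2n\rceil,
\]
where the constant $a$ is large enough that
\begin{equation}\label{eq:tails}
Q_0(I^c)\le\eta,\qquad\int_{I^c}f_0\le\eta,\qquad\int_{I^c}g_0\le\eta.
\end{equation}
Such an $a$ exists because each of these three laws gives $[-t,t]^c$ mass at most $C_0e^{-c_0t^2/4}+2e^{-t^2/\{8(1+\overline\tau^2)\}}$. Fix also a constant $C_K$ with $m+1\le C_K\log n$.

\subsection{Finite-dimensional reduction}

On $I$, a Gaussian location mixture is determined to accuracy $2\eta$ by $m$ bounded linear functionals of its mixing law. Below, $|\cdot|$ is the Euclidean norm.

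\begin{lemma}[Feature matching]\label{lem:features}
For every $s\ge1$ there is a continuous map $\Psi_s:\R\to[-1,1]^m$ such that, for all probability measures $Q,Q'$ on $\R$,
\[
\Bigl|\int\Psi_s\,dQ-\int\Psi_s\,dQ'\Bigr|\le\eta
\quad\Longrightarrow\quad
\sup_I|\phi_s*Q-\phi_s*Q'|\le2\eta.
\]
\end{lemma}

\subsection{Upper and lower likelihood bounds}

The lemma is used twice. Matching features approximately reduces the set of all latent densities to finitely many cases.

\begin{proposition}[Upper bound over all latent densities]\label{prop:upper}
With probability at least $1-2/n$, every density $f$ on $\R$ satisfies
\[
\Lambda_n(f)+n\,\dH^2(g_f,g_0)\le C(\log n)^2.
\]
\end{proposition}

Matching features exactly produces a member of the sieve with few components and nearly the likelihood of $f_0$.

\begin{proposition}[Lower bound for the direct estimator]\label{prop:lower}
If $K_n\ge C_K\log n$ and $C_M\ge a$, then $\Lambda_n(\fh)\ge-Cnr_n^2$ with probability at least $1-2/n$.
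\end{proposition}

\subsection{Likelihood gain under posterior averaging}

\begin{lemma}[EM ascent]\label{lem:em}
For every sample and every positive density $f$,
\[
n\KL\{\Rn(f),f\}\le\Lambda_n\{\Rn(f)\}-\Lambda_n(f).
\]
\end{lemma}

Thus reconstruction can move a density far only by raising its likelihood substantially. At $\fh$, Propositions~\ref{prop:upper} and~\ref{prop:lower} leave no room for such a gain.

\section{Explicit rates under Gaussian error}
\label{sec:rates}

\begin{theorem}[Rates for the two estimators]\label{thm:main}
Let $f_0\in\mathcal C_G$, $u>0$ and $K_n\ge C_K\log n$, and let $C_M$ be sufficiently large. With probability at least $1-4/n$,
\begin{align}
\dH(\gh,g_0)+\|\gh-g_0\|_2&\le Cr_n,\label{eq:obs}\\
\|\fp-\fh\|_1+\|\fp-\fh\|_2&\le Cr_n,\label{eq:diff}
\end{align}
and, for both $\widetilde f=\fh$ and $\widetilde f=\fp$,
\begin{equation}\label{eq:latent}
\|\widetilde f-f_0\|_2\le Cr_n^\vartheta(\log n)^{(\vartheta-1)/4},\qquad
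\|\widetilde f-f_0\|_1\le Cr_n^\vartheta(\log n)^{\vartheta/4}.
\end{equation}
\end{theorem}

For $u\ge1$ we have $r_n\asymp n^{-1/2}L_3(n)^{1/2}\log n$. The two cases of the next statement contain Theorems~5 and~4 of \citet{dfpp}, respectively.

\begin{corollary}[The original calibrations]\label{cor:source}
Let $f_0\in\mathcal C_G$, let $C_M$ be sufficiently large, and suppose that either
\begin{enumerate}
\item[(i)] $K_n=2\vee\lfloor\{n/L_3(n)\}^{1/3}\rfloor$, $u>1$, and $\epsilon_n=n^{-1/3}(\log n)^{1/2}L_3(n)^{1/3}$; or
\item[(ii)] $K_n=2\vee\lfloor(n/\log n)^{1/5}\rfloor$, $u\ge3/5$, and $\epsilon_n=n^{-1/5}(\log n)^{7/10}$.
\end{enumerate}
Then $\dH(\gh,g_0)$, $\|\gh-g_0\|_2$ and $\KL(g_0,\gh)^{1/2}$ are $O_p(\epsilon_n)$, and
\begin{align*}
\|\fh-f_0\|_2&=O_p\{\epsilon_n^\vartheta(\log n)^{(\vartheta-1)/4}\},\\
\|\fh-f_0\|_1+\|\fp-f_0\|_1&=O_p\{\epsilon_n^\vartheta(\log n)^{\vartheta/4}\}.
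\end{align*}
\end{corollary}

\begin{remark}
Maximization and the penalty enter only in the last step of the proof of Proposition~\ref{prop:lower}. Hence Theorem~\ref{thm:main} holds for every smaller nonnegative penalty, including ordinary BIC. It also holds for every member of the sieve whose penalized log-likelihood is within $Cnr_n^2$ of the maximum. No upper bound on $K_n$ is used.
\end{remark}

\section{Extensions and limitations}
\label{sec:ext}

The argument also covers repeated posterior updates, which \citet{dfpp} propose for further study. Let $f^{(0)}=\fh$ and $f^{(j+1)}=\Rn(f^{(j)})$. The bounds of Lemma~\ref{lem:em} telescope, so $\sum_{j\ge0}\KL(f^{(j+1)},f^{(j)})\le Cr_n^2$ on the events of Propositions~\ref{prop:upper} and~\ref{prop:lower}. By \eqref{eq:compare} and Cauchy--Schwarz, $\|f^{(J)}-\fh\|_1\le C\sqrt J\,r_n$ for all $J$ simultaneously. The $L^1$ rate in \eqref{eq:latent} therefore survives any number $J\le r_n^{-2(1-\vartheta)}$ of updates, even one chosen from the data.

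We do not claim that the logarithmic factors are optimal. For the exact NPMLE, finer entropy arguments give squared Hellinger risk of order $(\log n)/n$; see \citet{wangli} and the references there. Lemma~\ref{lem:features} is specific to the Gaussian kernel. The ordinary-smooth and fixed-dimensional theorems of \citet{dfpp} are separate results and are not treated here.

\appendix
\section{Proofs}
\label{app}

Recall that $\sigma_\varepsilon=1$. Let $E$ be the event that all the $Y_i$ lie in $I$. By \eqref{eq:tails}, $\Pr(E^c)\le n\eta\le1/n$.

\begin{proof}[Proof of Lemma~\ref{lem:features}]
Put $\psi_j(x)=e^{-x^2/(2s^2)}(x/s)^j/\sqrt{j!}$ and $\Psi_s=(\psi_0,\ldots,\psi_{m-1})$. The exponential series gives
\[
e^{-(y-x)^2/(2s^2)}=\sum_{j\ge0}\psi_j(x)\psi_j(y),\qquad\sum_{j\ge0}\psi_j(x)^2=1,
\]
and, for $y\in I$,
\[
\sum_{j\ge m}\psi_j(y)^2\le2^{-m}\sum_{j\ge0}2^j\psi_j(y)^2=2^{-m}e^{y^2/s^2}\le2^{-m}n^{a^2}\le\eta^2.
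\]
By Cauchy--Schwarz, $|e^{-(y-x)^2/(2s^2)}-\langle\Psi_s(x),\Psi_s(y)\rangle|\le\eta$ for all $x\in\R$ and $y\in I$. Integrate in $x$ against $Q$ and $Q'$, and use $|\Psi_s(y)|\le1$. On $I$, the two mixtures differ by at most $3\eta/(s\sqrt{2\pi})\le2\eta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Partition $[-1,1]^m$ into $N=\lceil2\sqrt m/\eta\rceil^m$ cubes of diameter at most $\eta$. Then $\log N\le C(\log n)^2$. Group the densities $f$ according to the cube containing $\int\Psi_1f$. Choose one $f_j$ from each nonempty group, $j=1,2,\ldots$, and put $h_j=(g_{f_j}+2\eta)\mathbf 1_I$. By Lemma~\ref{lem:features}, every $f$ in group $j$ satisfies
\[
g_f\le h_j\le g_f+4\eta\quad\text{on }I.
\]
Hence, by Cauchy--Schwarz and $\sqrt{8A\eta}\le1/n$,
\[
\rho_j:=\int\sqrt{h_jg_0}\le\int\sqrt{g_fg_0}+\int_I\sqrt{4\eta g_0}
\le1-\frac12\dH^2(g_f,g_0)+\frac1n.
\]
The variable $Z_j=\prod_i\{h_j(Y_i)/g_0(Y_i)\}^{1/2}$ has mean $\rho_j^n>0$. By Markov's inequality and a union bound, $Z_j\le nN\rho_j^n$ for all $j$ with probability at least $1-1/n$. If $E$ also occurs, every $f$ in group $j$ satisfies
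\[
\Lambda_n(f)\le2\log Z_j\le2\log(nN)+2n(\rho_j-1)\le2\log(nN)+2-n\,\dH^2(g_f,g_0).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Write $g_0=\phi_s*Q_0$ with $s^2=1+\tau^2$. Obtain $Q$ from $Q_0$ by moving the mass outside $I$ to the origin. Then $\phi_s*Q\ge g_0-\eta$ by \eqref{eq:tails}. The vector $\int\Psi_s\,dQ$ lies in the convex hull of the compact set $\Psi_s(I)\subset\R^m$. By Carath\'eodory's theorem it is a convex combination $\sum_{k=1}^Kw_k\Psi_s(\mu_k)$ with $K\le m+1$ and $\mu_k\in I$. Lemma~\ref{lem:features} gives
\[
\sum_kw_k\phi_s(\cdot-\mu_k)\ge g_0-3\eta\quad\text{on }I.
\]
Put $\alpha=Kn^{-u}\le1/2$ and
\[
f^\circ=\sum_{k=1}^K\{(1-\alpha)w_k+n^{-u}\}\,\phi_\tau(\cdot-\mu_k).
\]
Then $f^\circ\in\mathcal F_n^G$ and $g_{f^\circ}\ge(1-\alpha)(g_0-3\eta)$ on $I$.

The variable $S=\sum_i3\eta\mathbf 1_I(Y_i)/g_0(Y_i)$ has mean $6An\eta$, so $\Pr(S>1/2)\le12A/n^2\le1/n$. On $E\cap\{S\le1/2\}$,
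\[
e^{\Lambda_n(f^\circ)}\ge(1-\alpha)^n\prod_{i=1}^n\Bigl\{1-\frac{3\eta}{g_0(Y_i)}\Bigr\}
\ge e^{-2n\alpha}(1-S)\ge\frac12e^{-2n\alpha}.
\]
Since $\fh$ maximizes $\Lambda_n-\pen_n$ and the penalty is nonnegative,
\[
\Lambda_n(\fh)\ge\Lambda_n(f^\circ)-\pen_n(f^\circ)
\ge-\log2-2Kn^{1-u}-\tfrac32KL_3(n)\log n.
\]
As $K\le C_K\log n$, this is at least $-Cnr_n^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:em}]
The ratio $D(x)=\Rn(f)(x)/f(x)=n^{-1}\sum_i\phi_1(Y_i-x)/g_f(Y_i)$ is positive and bounded. By Jensen's inequality,
\[
\log\frac{g_{\Rn(f)}(Y_i)}{g_f(Y_i)}=\log\int D(x)\,q_f(x\mid Y_i)\,dx
\ge\int q_f(x\mid Y_i)\log D(x)\,dx.
\]
Sum over $i$. The right-hand sides add up to $n\int\Rn(f)\log D=n\KL\{\Rn(f),f\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the events of Propositions~\ref{prop:upper} and~\ref{prop:lower}. Apply the former to $\fh$ and to $\fp$. Together with Lemma~\ref{lem:em}, this shows that both $n\,\dH^2(\gh,g_0)$ and $n\KL(\fp,\fh)$ are at most
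\[
C(\log n)^2-\Lambda_n(\fh)\le Cnr_n^2.
\]
By Gaussian conjugacy, $q_{\fh}(\cdot\mid y)$ is a mixture of normal densities with variances $\sigma_k^2/(1+\sigma_k^2)\ge\vartheta$. Thus $\fp$, like $\fh$, $\gh$ and $g_0$, is bounded by $(2\pi\vartheta)^{-1/2}$. Now \eqref{eq:compare} gives \eqref{eq:obs} and \eqref{eq:diff}.

The characteristic functions of $\fh$ and $f_0$ have modulus at most $e^{-\underline\sigma^2t^2/2}$, and convolution with the error multiplies them by $e^{-t^2/2}$. Splitting Plancherel's integral at $|t|=T$ gives
\[
\|\fh-f_0\|_2^2\le e^{T^2}\|\gh-g_0\|_2^2+\int_{|t|>T}e^{-\underline\sigma^2t^2}\,dt
\le Ce^{T^2}r_n^2+CT^{-1}e^{-\underline\sigma^2T^2}.
\]
Define $T>0$ by $e^{-(1+\underline\sigma^2)T^2}=r_n^2\sqrt{\log n}$. By \eqref{eq:rn}, $T\asymp\sqrt{\log n}$, so both terms have order $r_n^{2\vartheta}(\log n)^{(\vartheta-1)/2}$. This is the $L^2$ bound in \eqref{eq:latent} for $\fh$. The $L^1$ bound follows from \eqref{eq:tails} and Cauchy--Schwarz:
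\[
\|\fh-f_0\|_1=2\int(f_0-\fh)_+\le2\sqrt{2A}\,\|\fh-f_0\|_2+2\eta.
\]
Finally, $r_n$ decays polynomially and $\vartheta<1$, so $r_n$ is negligible relative to both bounds in \eqref{eq:latent}. By \eqref{eq:diff}, they hold for $\fp$ as well.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:source}]
In both cases $K_n/\log n\to\infty$ and $r_n\sqrt{\log n}=o(\epsilon_n)$. Theorem~\ref{thm:main} therefore gives every assertion except the one about $\KL(g_0,\gh)$, which is needed only for Theorem~4 of \citet{dfpp}.

For that assertion we use the standard inequality
\[
t\log t-t+1\le C(\sqrt t-1)^2(1+\log_+t),\qquad t>0.
\]
It holds because the ratio of the two sides is continuous for $t\ne1$ and has finite limits at $0$, $1$ and $\infty$. Take $t=g_0/\gh$, multiply by $\gh$ and integrate. Since $g_0\le1$ and $\gh(y)\ge C^{-1}e^{-(|y|+M_n)^2/2}$, we have $\log_+t\le C(\log n+y^2)$, which is at most $C\log n$ on $I$. Also $(\sqrt{g_0}-\sqrt{\gh})^2\le g_0$ wherever $t>1$. Hence, on the event of Theorem~\ref{thm:main},
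\[
\KL(g_0,\gh)\le C\dH^2(\gh,g_0)\log n+C\int_{I^c}(\log n+y^2)g_0(y)\,dy
\le C(r_n^2+\sqrt\eta)\log n.
\]
The last step uses Cauchy--Schwarz, \eqref{eq:tails} and $\int y^4g_0\le C$. Since $\sqrt\eta\le r_n^2$, the bound is $o(\epsilon_n^2)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Chae et~al.(2017)]{chae}
Chae, M., Martin, R. and Walker, S.~G. (2017).
Fast nonparametric near-maximum likelihood estimation of a mixing density. arXiv:1712.03852.

\bibitem[Cotter et~al.(2011)]{cotter}
Cotter, A., Keshet, J. and Srebro, N. (2011).
Explicit approximations of the Gaussian kernel. arXiv:1109.4603.

\bibitem[Cover(1984)]{cover}
Cover, T.~M. (1984).
An algorithm for maximizing expected log investment return.
\emph{IEEE Trans. Inform. Theory} \textbf{30} 369--373.

\bibitem[Csisz\'ar and Tusn\'ady(1984)]{ct}
Csisz\'ar, I. and Tusn\'ady, G. (1984).
Information geometry and alternating minimization procedures.
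\emph{Statist. Decisions}, Suppl.~1, 205--237.

\bibitem[Di~Marzio et~al.(2026)]{dfpp}
Di~Marzio, M., Fensore, S., Passamonti, C. and Pulcini, S. (2026).
Regularized-likelihood deconvolution with posterior-density reconstruction. arXiv:2608.00240.

\bibitem[Ghosal and van~der Vaart(2001)]{gvdv}
Ghosal, S. and van~der Vaart, A.~W. (2001).
Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities.
\emph{Ann. Statist.} \textbf{29} 1233--1263.

\bibitem[Kim and Sen(2026)]{kimsen}
Kim, T. and Sen, B. (2026).
Empirical Bayes estimation and inference via smooth nonparametric maximum likelihood. arXiv:2603.27843.

\bibitem[Wang and Li(2026)]{wangli}
Wang, X. and Li, Z. (2026).
Sharp Hellinger risk of the multivariate Gaussian NPMLE. arXiv:2611.31728.

\bibitem[Wong and Shen(1995)]{wongshen}
Wong, W.~H. and Shen, X. (1995).
Probability inequalities for likelihood ratios and convergence rates of sieve MLEs.
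\emph{Ann. Statist.} \textbf{23} 339--362.

\bibitem[Zhang(2009)]{zhang}
Zhang, C.-H. (2009).
Generalized maximum likelihood estimation of normal mixture densities.
\emph{Statist. Sinica} \textbf{19} 1297--1318.

\end{thebibliography}

\end{document}
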